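# Sharp Projection-Norm Thresholds for Regularized Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Regularized Q-learning (RegQ) adds a ridge term to Q-learning with linear function approximation. Its fixed point exists, is unique and obeys an error bound once the regularized projection satisfies $\gamma\|\Gamma_\eta\|_\infty<1$. Convergence, however, has been proved only under other hypotheses. This paper asks how small $\|\Gamma_\eta\|_\infty$ must be to force convergence for arbitrary features. For a fixed target policy, the threshold is exactly $(1+\gamma^2)^{-1/2}=1-\Theta(\gamma^2)$. For the switching system model, it is exactly the root of an equation built from weighted $L^1$ norms of Laguerre polynomials. For RegQ itself, it lies between these two and equals $1-\Theta(\gamma^{4/3})$. The main construction is a linear MDP in which the projection is non-expansive for every ridge weight and the evaluation of every policy is stable, yet RegQ oscillates forever.

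## 1 Introduction

Q-learning can diverge when it is combined with linear function approximation (Baird, 1995). Lim and Lee (2024) proposed to stabilize it by an $l_2$ penalty of weight $\eta$, without a target network. Their analysis of this algorithm, RegQ, has two parts.

The first part concerns the fixed point. With feature matrix $X$ and sampling weights $D$, let $\Gamma_\eta=X(X^\top DX+\eta I)^{-1}X^\top D$. They prove existence, uniqueness and an error bound when
$$\gamma\|\Gamma_\eta\|_\infty<1.\tag{1}$$
They also give cases where (1) holds for small $\eta$, or for all $\eta$, so that the bias can be small.

The second part proves convergence through a switching system. It assumes non-negative orthogonal features, together with either a negative definiteness condition or
$$\eta>\gamma\|X^\top D\|_\infty\|X\|_\infty+\|X^\top DX\|_\infty .\tag{S1}$$

Our goal is to find how far the second part can be extended toward the first, that is, which bounds on $\|\Gamma_\eta\|_\infty$ imply convergence by themselves. The contributions are the following.

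1. For a fixed target policy, the threshold on $\|\Gamma_\eta\|_\infty$ is exactly $(1+\gamma^2)^{-1/2}$.
2. For the switching system, it is exactly the root $\rho$ of $\gamma\sum_{m\ge0}\rho^{m+1}\int_0^\infty e^{-t}|L_m(t)|\,dt=1$, where $L_m$ is the Laguerre polynomial. In particular, RegQ converges for any full-rank features with $\|\Gamma_\eta\|_\infty\le1/2$.
3. For RegQ with its greedy targets, the threshold is $1-\Theta(\gamma^{4/3})$. Thus the switching model gives the correct order for the distance of the threshold from one, and policy evaluation does not.
4. Without orthogonality, neither coefficient in (S1) can be lowered.

**Related works**:

It is known that projected value iteration can converge while its incremental counterpart does not. Wu et al. (2025) show this for policy evaluation, Lim and Lee (2025) for Q-learning, and Lee and Lim (2026) for the deterministic regularized recursion. Lim and Lee (2025) also remove non-negativity and orthogonality under a row dominance condition. Lee and Lim (2026) certify convergence by a joint spectral radius, which depends on the transition kernel. Yang et al. (2026) obtain guarantees under (1) by adding periodic target updates, and report failures without them. Manek and Kolter (2022) study the bias caused by regularization. To our knowledge, no threshold on $\|\Gamma_\eta\|_\infty$ has been determined before.

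Our sufficient condition uses the classical small-gain argument (Desoer and Vidyasagar, 1975). Converses are known for perturbations with memory (Dahleh and Ohta, 1988), whereas a policy acts only on the current values. Norms of Laguerre functions are a standard tool for operator semigroups (Eisner and Zwart, 2008; Gomilko and Tomilov, 2014). The oscillating example borrows from neuroscience the idea of sustaining staggered pulses by compensating delays (Abeles, 1991; Izhikevich, 2006).

## 2 Preliminaries and Notations

### 2.1 Markov Decision Process and RegQ

Consider a finite MDP with transition kernel $P$, discount factor $\gamma\in(0,1)$, largest absolute reward $R_{\max}$ and Bellman optimality operator $\mathcal T$. Pairs $(s_k,a_k)$ are drawn i.i.d. from a positive distribution $d$, and $s_k'\sim P(\cdot|s_k,a_k)$. The matrix $X$ has rows $x(s,a)^\top\in\mathbb R^h$ and full column rank. Put $D=\operatorname{diag}(d)$ and $C=X^\top DX$. From now on, $\|\cdot\|$ is the maximum norm or its induced matrix norm. The RegQ update is
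$$\theta_{k+1}=\theta_k+\alpha_k\Big[x(s_k,a_k)\big(r_{k+1}+\gamma\max_a x(s_k',a)^\top\theta_k-x(s_k,a_k)^\top\theta_k\big)-\eta\theta_k\Big].\tag{2}$$
The step-sizes are positive and deterministic, with $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$. The associated O.D.E. is
$$\dot\theta=X^\top D(\mathcal TX\theta-X\theta)-\eta\theta.\tag{3}$$
Under (1), the map $\Gamma_\eta\mathcal T$ is a contraction, so (3) has a unique equilibrium $\theta_\eta^*$.

An *instance* consists of an MDP, $X$, $d$ and $\eta>0$. RegQ *converges* on an instance if $\theta_k$ converges with probability one for every $\theta_0$ and all step-sizes. It *fails* if, for some $\theta_0$, the probability that $\theta_k$ does not converge tends to one as $\sum\alpha_k^2\to0$.

Replacing $(X,\eta,\theta_k,\alpha_k)$ by $(X/\sqrt\eta,1,\sqrt\eta\,\theta_k,\eta\alpha_k)$ preserves (2) and $\Gamma_\eta$. We may therefore take $\eta=1$, in which case $\Gamma_1=K(K+I)^{-1}$ with $K=XX^\top D$.

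### 2.2 Switching System

For a stochastic policy $\pi$, let $P^\pi$ be the state-action transition matrix, and let $A_\pi=X^\top D(I-\gamma P^\pi)X$. The switching model is
$$\dot\theta_t=-(A_{\pi_t}+\eta I)\theta_t,\tag{4}$$
where $t\mapsto\pi_t$ is any measurable signal. The difference of two solutions of (3) solves (4), because $\max_aQ(s,a)-\max_aQ'(s,a)$ is a convex combination of the smallest and largest values of $(Q-Q')(s,\cdot)$ (Lee and Lim, 2026).

**Definition 2.1.** Each of the following thresholds is the supremum of those $\rho$ for which the stated property holds on every instance with discount factor $\gamma$ and $\|\Gamma_\eta\|\le\rho$.

- $\rho_{\rm TD}(\gamma)$: the matrix $-(A_\pi+\eta I)$ is Hurwitz for every $\pi$.
- $\rho_{\rm SW}(\gamma)$: the system (4) is exponentially stable, uniformly in the signal.
- $\rho_{\rm Q}(\gamma)$: RegQ converges.

### 2.3 Laguerre polynomials

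We use three classical facts (Szegő, 1975, Chapter V and Theorem 8.22.1).

- **(L1)** The $L_m$ form an orthonormal basis of $L^2((0,\infty),e^{-t}dt)$, and $(te^{-t}L_m')'=-me^{-t}L_m$.
- **(L2)** For $|z|<1$, $\sum_mL_m(t)z^m=(1-z)^{-1}e^{-tz/(1-z)}$. The Laplace transform of $L_m$ is $(s-1)^m/s^{m+1}$.
- **(L3)** $L_m(t)=O((m+1)^{-1/4})$, uniformly on compact subsets of $(0,\infty)$.

By (L2), every matrix $W$ with spectral radius below one satisfies
$$(I-W)^{-1}\exp\big(-t(I-W)^{-1}\big)=e^{-t}\sum_{m\ge0}L_m(t)W^m.\tag{5}$$
Define
$$\ell_m=\int_0^\infty e^{-t}|L_m(t)|\,dt,\qquad G(\rho)=\sum_{m\ge0}\ell_m\rho^{m+1}.\tag{6}$$
For example, $\ell_0=1$ and $\ell_1=2/e$. By (L1) and the Cauchy–Schwarz inequality, $\ell_m\le1$.

## 3 Regularized projection

### 3.1 Sufficient conditions for stability

We first treat a fixed policy.

**Lemma 3.1.** Let $K$ and $P'$ be square matrices with $K+I$ invertible and $\|P'\|\le1$. If $\|K(K+I)^{-1}\|\sqrt{1+\gamma^2}<1$, then $-I+K(\gamma P'-I)$ is Hurwitz.

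The proof is in Appendix A.2. To handle switching, put
$$H(t)=Xe^{-(C+\eta I)t}X^\top D,\qquad g=\max_i\sum_j\int_0^\infty|H_{ij}(t)|\,dt .$$
Since $\Gamma_\eta=\int_0^\infty H(t)\,dt$, we have $\|\Gamma_\eta\|\le g$.

**Lemma 3.2.** If $\gamma g<1$, then (4) is uniformly exponentially stable, and RegQ converges to $\theta^*_\eta$.

The proof is in Appendix A.3. Condition (S1) implies $\gamma g<1$, because it gives $g\le\|X\|\|X^\top D\|/(\eta-\|C\|)$. For non-negative orthogonal features, $C$ is diagonal and $H\ge0$. Then $g=\|\Gamma_\eta\|$, so (1) already suffices. For other features, the integral defining $\Gamma_\eta$ can hide cancellation. The next lemma bounds its extent.

**Lemma 3.3.** Let $0<\rho<1$. If $\|\Gamma_\eta\|\le\rho$, then $g\le G(\rho)$. Moreover,
$$\frac{\rho}{\sqrt{1-\rho^2}}\le G(\rho)\le\min\Big\{\frac{\rho}{1-\rho},\ \frac{2^{1/4}\rho}{(1-\rho)^{3/4}}\Big\}.$$

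The proof is in Appendix A.4.

### 3.2 Realizing a prescribed projection

Although $\Gamma_\eta$ is self-adjoint in $L^2(d)$, it can be almost triangular in the maximum norm. This lets us design dynamics first and find an MDP afterwards.

A *network* has nodes $1,\dots,h$, rewards $r_j$, and a non-negative upper triangular matrix $K_0$ with constant diagonal. It also has finitely many states $s$, each with a non-empty *menu* $U_s$ of nodes. Each node $j$ has a distribution $P(\cdot|j)$ on states. For a matrix $K$, define
$$F_K(q)=-q+K\big(r+\gamma w(q)-q\big),\qquad w_j(q)=\sum_sP(s|j)\max_{i\in U_s}q_i .\tag{7}$$

**Lemma 3.4.** For every network, there are positive-spectrum matrices $K$ arbitrarily close to $K_0$, and corresponding instances with $\eta=1$, such that:

(a) The distribution $d$ is uniform, and there are $h$ features, all non-negative.

(b) The MDP is linear, in the sense that rewards and transition probabilities are linear in the features. In particular, $Q^*$ is in the range of $X$.

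(c) After an invertible linear change of variables, (3) is $\dot q=F_K(q)$. A policy replaces each maximum in (7) by an average over the menu, and every choice of averages arises in this way.

(d) $\|\Gamma_\nu\|=\|K(K+\nu I)^{-1}\|$ for all $\nu\ge0$.

The proof is in Appendix A.5. We call these instances *realizations*. They satisfy the standing assumptions of Lim and Lee (2024) except for orthogonality. A rotation of $\theta$ restores orthogonality at the cost of non-negativity, and changes neither $\Gamma_\eta$ nor $X\theta_k$.

Our networks consist of *chains*. A chain of length $M$ and weight $\lambda$ has nodes $0,\dots,M$, and node $0$ is its *head*. Its matrix $W$ has $W_{m,m+1}=\lambda$ and zeros elsewhere. For several chains and isolated nodes, $W$ is block diagonal.

## 4 Construction of an oscillating MDP

The greedy policy cannot follow a prescribed schedule, so an unstable signal for (4) is not yet a counterexample for RegQ. In this section, we design a pattern of short pulses that generates its own switching signal.

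Fix an integer $J\ge4$, and put $\delta=1/(4J)$. Let $\Psi(u)=\cos u$ for $|u|\le3\pi/2$, and $\Psi(u)=0$ otherwise. For $i,j\in\{0,\dots,J-1\}$, define
$$f_{ij}(\tau)=16\,\Psi\Big(\frac{\tau-2-(i-j)/J}{\delta}\Big),\qquad \chi(y)=(y-1)^+-(y-2)^+ .$$
Each $f_{ij}$ is supported in $[1/2,7/2]$.

A *pulse at $t_0$* is a measurable function $\mathbb R\to[0,1]$ that equals one for $|t-t_0|\le\pi\delta/3$ and zero for $|t-t_0|\ge\pi\delta/2$. A *wave* is a family $p_j=\sum_{n\ge0}p_j^n$, where $p_j^n$ is a pulse at $s_n+j/J$, with $s_0=-3/2$ and $|s_{n+1}-s_n-2|\le\delta$. In a wave, at most one $p_j$ is non-zero at any time. Fix initial pulses $p_j^0$, and note that they vanish for $t\ge0$.

**Lemma 4.1.** For any measurable $e_i:[0,\infty)\to[-1,1]$, the equations
$$p_i(t)=p_i^0(t)\ \ (t<0),\qquad p_i(t)=\chi\Big(\sum_j(f_{ij}*p_j)(t)+e_i(t)\Big)\ \ (t\ge0)\tag{8}$$
have a unique solution. It is a wave, and $|\sum_jf_{ij}*p_j|\le4\pi$.

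The proof is in Appendix A.6. Next, we approximate the kernels $f_{ij}$ by Laguerre sums with small coefficients.

**Lemma 4.2.** There are absolute constants $B,\Lambda\ge1$ such that, for all $J,i,j$, some function $\hat f_{ij}(\tau)=e^{-2\tau}\sum_{m\le\Lambda\delta^{-2}}b_{ijm}L_m(\tau)$ on $\tau\ge0$ satisfies
$$|b_{ijm}|\le B\delta^{3/2},\qquad\int_0^\infty e^{3\tau}(\hat f_{ij}-f_{ij})^2\,d\tau\le\delta/4 .$$

The proof is in Appendix A.7. This lemma explains the exponent $4/3$. Transitions can supply coefficients of order $\gamma$, which suggests $\delta\asymp\gamma^{2/3}$. A chain must then transmit degrees up to order $\delta^{-2}$, which suggests $1-\lambda\asymp\gamma^{4/3}$.

**Parameters.** Let $\gamma_0\le1/64$ be a small absolute constant, and put $\kappa=\gamma_0\gamma$. Take the least $J\ge4$ with $8B\delta^{3/2}\le\kappa$, and set $\lambda=1-\delta^2/(2\Lambda)$. Take the least integer $M\ge\Lambda\delta^{-2}$ with $\lambda^M\le1-\lambda$. Then
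$$\delta\asymp\kappa^{2/3},\qquad 1-\lambda\asymp\kappa^{4/3},\qquad JM=O\big(\kappa^{-2}\log(1/\kappa)\big),$$
with constants independent of $\gamma_0$. Put $b_{ijm}=0$ for $m>\Lambda\delta^{-2}$, and let $c_{ijm}=4b_{ijm}/(\kappa\lambda^m)$. Since $\lambda^m\ge1/2$ for $m\le\Lambda\delta^{-2}$, we have $|c_{ijm}|\le1$.

**The network.** Take $J$ chains of length $M$ and weight $\lambda$, with nodes $(i,m)$, and write $y_i=q_{(i,0)}$. Add isolated nodes $z_0,z_1,z_2$, and let $K_0=(I-W)^{-1}$.

- Node $z_l$ has reward $(2-\gamma)l$ and moves to the menu $\{z_l\}$. Its equation is $\dot q_{z_l}=-(2-\gamma)(q_{z_l}-l)$.
- Node $(i,m)$ has reward zero. With probability $1-\gamma_0$, it moves to $\{z_0\}$. Otherwise, it draws a set $\mathcal I$ that contains each $j$ independently with probability $(1+c_{ijm})/2$. A fair coin then selects one of the menus $\{z_1\}\cup\{(j,0):j\in\mathcal I\}$ and $\{z_2\}\cup\{(j,0):j\notin\mathcal I\}$.

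Suppose that $q_{z_l}=l$ for each $l$, and that at most one $y_j$ exceeds one. The last two menus then have maxima $1+\sum_{j\in\mathcal I}(y_j-1)^+$ and $2+\sum_{j\notin\mathcal I}(y_j-2)^+$. Averaging gives
$$\gamma w_{(i,m)}=\kappa v+\lambda^{-m}\sum_jb_{ijm}\chi(y_j),\qquad v=\frac32+\frac14\sum_j\big[(y_j-1)^++(y_j-2)^+\big].\tag{9}$$
The maximum therefore adds up pulses that occur at different times, whereas a fixed policy could only average them.

## 5 Convergence Analysis

We first give the two exact thresholds.

**Theorem 5.1.** We have $\rho_{\rm TD}(\gamma)=(1+\gamma^2)^{-1/2}$. For every larger $\rho$, RegQ fails on a realization with $\|\Gamma_\eta\|\le\rho$.

**Theorem 5.2.** The threshold $\rho_{\rm SW}(\gamma)$ is the unique root of $\gamma G(\rho)=1$ in $(0,1)$. RegQ converges to $\theta_\eta^*$ whenever $\|\Gamma_\eta\|<\rho_{\rm SW}(\gamma)$, and
$$\rho_{\rm SW}(\gamma)\ge\max\Big\{\frac1{1+\gamma},\ 1-2^{1/3}\gamma^{4/3}\Big\}.$$

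The proofs are in Appendices A.8 and A.9. As $\gamma\to1$, the two thresholds tend to $1/\sqrt2$ and, numerically, about $0.56$. No argument based on stability under arbitrary switching can go past $\rho_{\rm SW}$. Our main theorem shows that the algorithm itself meets a barrier of the same order.

**Theorem 5.3.** There is an absolute constant $c>0$ with the following property. For every $\gamma\in(0,1)$, there is a realization with $\eta=1$ and $O(\gamma^{-2}\log(2/\gamma))$ features such that:

(a) $\|\Gamma_\nu\|\le(1+c\gamma^{4/3}\nu)^{-1}$ for every $\nu\ge0$.

(b) $-(A_\pi+I)$ is Hurwitz for every stochastic policy $\pi$.

(c) RegQ fails.

The proof is in Appendix A.10. Lim and Lee (2024) point out that $\|\Gamma_\eta\|$ may grow with $\eta$ before it decays. By (a), excluding this growth does not secure convergence. Combining the three theorems gives the following.

**Corollary 5.4.** For every $\gamma\in(0,1)$,
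$$1-2^{1/3}\gamma^{4/3}\le\rho_{\rm SW}(\gamma)\le\rho_{\rm Q}(\gamma)\le\min\Big\{\frac1{\sqrt{1+\gamma^2}},\ \frac1{1+c\gamma^{4/3}}\Big\}.$$
Hence $1-\rho_{\rm Q}(\gamma)=\Theta(\gamma^{4/3})$, while $1-\rho_{\rm TD}(\gamma)=\Theta(\gamma^2)$.

This also limits the error analysis. With $\rho=\|\Gamma_\eta\|$, Lemma 3.7 of Lim and Lee (2024) bounds $\|X\theta_\eta^*-Q^*\|$ by $\|\Gamma_\eta Q^*-Q^*\|/(1-\gamma\rho)$. This bound is at least $\frac{1-\rho}{1-\gamma\rho}\|Q^*\|$. At $\gamma=0.99$, it is therefore at least $0.97\|Q^*\|$ for every $\rho$ that by itself guarantees convergence.

Finally, the term $\|X^\top DX\|$ in (S1) may look wasteful, since $-X^\top DX$ is negative definite. It is nevertheless needed.

**Theorem 5.5.** For all $\gamma,\varepsilon\in(0,1)$, RegQ fails on an instance with non-negative features, uniform $d$ and
$$\eta=(1-\varepsilon)(1+\gamma)\|X^\top D\|\|X\| .$$
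Since $\|X^\top DX\|\le\|X^\top D\|\|X\|$, neither term of (S1) can be multiplied by a constant below one.

The proof is in Appendix A.11.

## 6 Conclusion

We found the exact bounds on $\|\Gamma_\eta\|_\infty$ that stabilize policy evaluation and the switching model. For RegQ, we determined the distance of the threshold from one up to an absolute factor, which we did not optimize. The exact value of $\rho_{\rm Q}(\gamma)$ remains open, and we have proved $\rho_{\rm Q}<\rho_{\rm TD}$ only for small $\gamma$. The examples use ill-conditioned features and a sampling distribution that is not stationary for a behavior policy. Whether restricting either of these raises the thresholds is a natural next question.

## A Appendix

### A.1 O.D.E. analysis

**Lemma A.1** (Borkar and Meyn, 2000). Let $\theta_{k+1}=\theta_k+\alpha_k(f(\theta_k)+m_{k+1})$, with step-sizes as in Section 2.1. Assume that:

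- $f$ is globally Lipschitz, and $\dot\theta=f(\theta)$ has a globally asymptotically stable equilibrium $\theta^*$;
- $f_\infty(\theta)=\lim_{c\to\infty}f(c\theta)/c$ exists, and the origin is asymptotically stable for $\dot\theta=f_\infty(\theta)$;
- $m_{k+1}$ is a martingale difference with conditional second moment $O(1+\|\theta_k\|^2)$.

Then $\theta_k\to\theta^*$ with probability one.

For the counterexamples, we need a pathwise estimate of a standard type (cf. Benaïm, 1999). Let $q_k$ be a fixed invertible linear image of $\theta_k$, and let $F$ be the vector field of (3) in these coordinates. Set $t_k=\sum_{j<k}\alpha_j$ and $q(t_k)=q_k$, and interpolate linearly.

Call a locally Lipschitz path $q$ a *$\beta$-solution for $F$* if $Z(t)=q(t)-q(0)-\int_0^tF(q(u))\,du$ satisfies
$$\|Z(t)-Z(s)\|\le\beta\Big(R_{\max}+\max_{[s,t]}\|q\|\Big)\quad\text{for }0\le s\le t\le s+1 .$$
If $-A$ is Hurwitz, integration by parts on successive unit intervals gives a constant $c_A$ such that
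$$\Big\|\int_0^te^{-A(t-u)}dZ(u)\Big\|\le c_A\beta\Big(R_{\max}+\max_{[0,t]}\|q\|\Big)\quad\text{for all }t.\tag{10}$$

**Lemma A.2.** For each instance and each $\beta>0$, the probability that the interpolated iterates form a $\beta$-solution for $F$ tends to one as $\sum\alpha_k^2\to0$.

*Proof.* The sample $\xi_k=(s_k,a_k,s'_k)$ takes finitely many values $\xi$, with probabilities $\mu_\xi$. On $(t_k,t_{k+1})$, we have $\dot q=f_{\xi_k}(q_k)$, where $\sum_\xi\mu_\xi f_\xi=F$. For some $L$, every $f_\xi$ is $L$-Lipschitz and satisfies $\|f_\xi(q)\|\le L(R_{\max}+\|q\|)$.

Put $\xi(u)=\xi_k$ on $[t_k,t_{k+1})$ and $N_\xi(t)=\int_0^t(\mathbf 1\{\xi(u)=\xi\}-\mu_\xi)\,du$. Fix $0<b\le1/(2L)$. By Kolmogorov's maximal inequality, with probability tending to one, $\sup_t|N_\xi(t)|\le b$ for all $\xi$. Also $\sup_k\alpha_k\le b$ once $\sum\alpha_k^2\le b^2$.

On this event, fix $s\le t\le s+1$ and put $n=R_{\max}+\max_{[s,t]}\|q\|$. For $u\in[t_k,t_{k+1}]$, we have $R_{\max}+\|q_k\|\le2(R_{\max}+\|q(u)\|)$. Hence, on $[s,t]$,
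$$\|\dot q\|\le2Ln,\qquad\|\dot q(u)-f_{\xi(u)}(q(u))\|\le2L^2bn .$$
Moreover,
$$\int_s^t\big(f_{\xi(u)}(q)-F(q)\big)\,du=\sum_\xi\int_s^tf_\xi(q)\,dN_\xi .$$
Integration by parts bounds each summand by $2b(L+L^2)n$. Thus $\|Z(t)-Z(s)\|=O(bn)$, and it remains to take $b$ small. ∎

**Lemma A.3.** Suppose that all rewards vanish and $F(q)=Aq$, where $A$ has an eigenvalue with positive real part. Then RegQ fails.

*Proof.* For small $\beta$, Gronwall's inequality shows that every $\beta$-solution satisfies $\|q(n+1)-e^Aq(n)\|=O(\beta)\|q(n)\|$ at integer times $n$.

Write $q=u+v$, where $u$ lies in the spectral subspace of the eigenvalues with positive real part, and $v$ lies in the complementary one. There are norms on these subspaces and numbers $a_1>a_2>1$ with $|e^Au|\ge a_1|u|$ and $|e^Av|\le a_2|v|$. For small $\beta$, the cone $|u|\ge|v|$ is therefore preserved at integer times, and $|u|$ grows geometrically in it. Start at a non-zero point of the cone and apply Lemma A.2. ∎

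### A.2 Proof of Lemma 3.1

Let $\Gamma=K(K+I)^{-1}$ and $\rho=\|\Gamma\|$. The eigenvalue equation is $(s+1)v=K(\gamma P'-I)v$. Adding $(s+1)Kv$ to both sides shows that it is equivalent to
$$(s+1)v=\Gamma(sI+\gamma P')v.\tag{11}$$
For $v\ne0$, this gives
$$|s+1|\le\rho(|s|+\gamma)\le\rho\sqrt{1+\gamma^2}\sqrt{1+|s|^2}<\sqrt{1+|s|^2}.$$
Hence $\operatorname{Re}s<0$. ∎

### A.3 Proof of Lemma 3.2

A solution of (4) satisfies
$$X\theta_t=Xe^{-(C+\eta I)t}\theta_0+\gamma\int_0^tH(\tau)P^{\pi_{t-\tau}}X\theta_{t-\tau}\,d\tau .$$
Define $g_\sigma$ like $g$, with $e^{\sigma t}H(t)$ in place of $H(t)$. For a small $\sigma\in(0,\eta)$, we have $\gamma g_\sigma<1$. The function $V(t)=\max_{u\le t}e^{\sigma u}\|X\theta_u\|$ satisfies $V(t)\le O(\|\theta_0\|)+\gamma g_\sigma V(t)$. Since $X$ has full column rank, (4) is uniformly exponentially stable.

Since $\|\Gamma_\eta\|\le g$, condition (1) holds and $\theta^*_\eta$ exists. Differences of solutions of (3) solve (4), so $\theta^*_\eta$ is globally asymptotically stable. The limiting O.D.E. is (3) with zero rewards, and its origin is stable for the same reason. The sampled updates are Lipschitz in $\theta$, and the samples are i.i.d. on a finite set. Thus Lemma A.1 applies. ∎

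### A.4 Proof of Lemma 3.3

Take $\eta=1$. Then $H(t)=Ke^{-(K+I)t}$ and $K+I=(I-\Gamma_1)^{-1}$. By (5),
$$H(t)=\sum_{m\ge0}e^{-t}L_m(t)\,\Gamma_1^{m+1},\tag{12}$$
so $g\le G(\rho)$.

By (L2), $\ell_m\ge\omega^m(1+\omega^2)^{-(m+1)/2}$ for every $\omega>0$. Summing with $\omega=\rho/\sqrt{1-\rho^2}$ gives the lower bound on $G$. The first upper bound follows from $\ell_m\le1$.

For the second, the Cauchy–Schwarz inequality gives $\ell_m^2\le2\int_0^\infty e^{-3t/2}L_m^2\,dt$. Plancherel's theorem on the line $s=3/4+\mathrm i\omega$ yields
$$\sum_m\rho^m\ell_m^2\le\frac1\pi\int_{\mathbb R}\frac{d\omega}{|s|^2-\rho|s-1|^2}=\frac4{\sqrt{(9-\rho)(1-\rho)}}\le\sqrt{\frac2{1-\rho}} .$$
Finally, $G(\rho)\le\rho(1-\rho)^{-1/2}(\sum_m\rho^m\ell_m^2)^{1/2}$. ∎

### A.5 Proof of Lemma 3.4

Fix $\varepsilon\in(0,1)$, and let $a$ be the diagonal entry of $K_0$. Give each state $s$ exactly $h$ actions. Label them with nodes of $U_s$, using each node of $U_s$ at least once. For $j=1,\dots,h$ in turn, add states, never entered, whose actions all have label $j$. Add enough of them that the fractions $d_j$ of pairs with label $j$ satisfy $0<d_j\le\varepsilon^2d_{j+1}$. Let $d$ be uniform on pairs, and put
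$$\bar D=\operatorname{diag}(d_j),\qquad\bar X=(a+\varepsilon)^{-1/2}(K_0+\varepsilon I)\bar D^{-1/2}.$$
A pair with label $j$ receives reward $r_j$, transition law $P(\cdot|j)$, and row $j$ of $\bar X$ as its feature vector. The matrix $\bar X$ is non-negative and invertible, so every function of the label is linear in the features. This proves (a) and (b).

Let $E$ be the zero-one matrix that records the labels. Then $X=E\bar X$ and $E^\top DE=\bar D$. In the coordinates $q=\bar X\theta$, statement (c) holds with
$$K=\bar X\bar X^\top\bar D=(K_0+\varepsilon I)\cdot\frac{\bar D^{-1}(K_0+\varepsilon I)^\top\bar D}{a+\varepsilon}.$$
This matrix is similar to $\bar X^\top\bar D\bar X$, so its eigenvalues are positive. The second factor is lower triangular with unit diagonal. For $i<j$, its $(j,i)$ entry is $(K_0)_{ij}d_i/(d_j(a+\varepsilon))=O(\varepsilon)$. Hence $K\to K_0$ as $\varepsilon\to0$.

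Lastly, $\Gamma_\nu=E\,K(K+\nu I)^{-1}\bar D^{-1}E^\top D$. The rows of $\bar D^{-1}E^\top D$ are probability vectors with disjoint supports, and every label occurs. This gives (d). ∎

### A.6 Proof of Lemma 4.1

The kernels vanish on $(-\infty,1/2]$, so (8) determines its solution on successive intervals of length $1/2$. It suffices to construct a wave that solves it. Extend $e_i$ by zero to $t<0$.

Given pulses $p_j^n$ at $s_n+j/J$, put
$$Y_i^n=\sum_jf_{ij}*p_j^n,\qquad\bar p(v)=\frac1J\sum_jp_j^n(s_n+j/J+\delta v).$$
The function $\bar p$ takes values in $[0,1]$, equals one on $[-\pi/3,\pi/3]$, and vanishes outside $(-\pi/2,\pi/2)$. Since $16J\delta=4$,
$$Y_i^n(s_n+2+i/J+\delta u)=4(\Psi*\bar p)(u).$$
For $|u|\ge\pi$, this convolution involves only non-positive values of $\Psi$. For $|u|\le\pi$, it equals $a\cos u+b\sin u$, where
$$a=\int\bar p(v)\cos v\,dv\ge\sqrt3,\qquad|b|=\Big|\int\bar p(v)\sin v\,dv\Big|\le\frac12 .$$
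Write this as $R\cos(u-\varphi)$, with $R\ge\sqrt3$ and $|\varphi|\le\pi/6$. The phase $\varphi$ does not depend on $i$.

It follows that $Y_i^n\le0$ for $|u-\varphi|\ge\pi/2$, and that $Y_i^n\ge2\sqrt3>3$ for $|u-\varphi|\le\pi/3$. Therefore $p_i^{n+1}=\chi(Y_i^n+e_i)$ is a pulse at $s_{n+1}+i/J$, where $s_{n+1}=s_n+2+\delta\varphi$.

This defines a wave by induction. Each $Y_i^n$ is bounded by $4\pi$ and is supported within $2\pi\delta<1/2$ of $s_n+2+i/J$. For fixed $i$, these supports are disjoint and lie in $t>0$. Since $\chi(e_i)=0$, we obtain $\chi(\sum_nY_i^n+e_i)=\sum_np_i^{n+1}$, which is (8). ∎

### A.7 Proof of Lemma 4.2

Let $\phi(\tau)=e^{2\tau}f_{ij}(\tau)$ and $b_m=\int_0^\infty\phi L_me^{-\tau}d\tau$. The function $\phi$ is Lipschitz, with $|\phi|=O(1)$ and $|\phi'|=O(1/\delta)$. Its support has length $3\pi\delta$ and lies in $[1/2,7/2]$. By (L3),
$$|b_m|=O\big(\delta(m+1)^{-1/4}\big).$$
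By (L1) and integration by parts, the functions $L_m'/\sqrt m$, $m\ge1$, are orthonormal for the weight $\tau e^{-\tau}$, and $\int\phi'L_m'\,\tau e^{-\tau}d\tau=mb_m$. Bessel's inequality gives
$$\sum_mmb_m^2\le\int_0^\infty(\phi')^2\tau e^{-\tau}d\tau=O(1/\delta).$$

Set $b_{ijm}=b_m$ if $\Lambda^{-1}\delta^{-2}\le m+1\le\Lambda\delta^{-2}$, and $b_{ijm}=0$ otherwise. The retained coefficients are $O(\Lambda^{1/4}\delta^{3/2})$. By Parseval's identity, the integral in the lemma is the sum of $b_m^2$ over the discarded indices. The low indices contribute $O(\delta\Lambda^{-1/2})$, and the high indices contribute $O(\delta/\Lambda)$. All implied constants are absolute. Choose $\Lambda$ large, and then $B$. ∎

### A.8 Proof of Theorem 5.1

Take $\eta=1$. If $\theta$ is an eigenvector of $-(A_\pi+I)$, then $X\theta$ is an eigenvector of $-I+K(\gamma P^\pi-I)$ with the same eigenvalue. Lemma 3.1 gives $\rho_{\rm TD}\ge(1+\gamma^2)^{-1/2}$.

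Conversely, let $(1+\gamma^2)^{-1/2}<\lambda<\min\{\rho,1\}$. The inequality $|s+1|<\lambda(|s|+\gamma)$ holds at $s=\mathrm i/\gamma$, and hence at some $s$ with $\operatorname{Re}s>0$. For this $s$, the numbers $a_m=\gamma\lambda^ms^{m-1}(s+1)^{-m}$ satisfy
$$\sum_{m\ge1}|a_m|=\frac{\gamma\lambda}{|s+1|-\lambda|s|}>1 .$$
For large $M$ and $J$, we can therefore choose complex numbers $u_0,\dots,u_M$ with $|u_m|\le\cos(\pi/J)$ and $\sum_{m=1}^Ma_mu_m=1$. With $\zeta=e^{2\pi\mathrm i/J}$, each $u_m$ is a convex combination $\sum_l\mu_m(l)\zeta^l$.

Take chains indexed by $j\in\mathbb Z/J\mathbb Z$, of length $M$ and weight $\lambda$, with zero rewards. Let $K_0=W(I-W)^{-1}$, so that $K_0(K_0+I)^{-1}=W$. Node $(j,m)$ moves to the menu $\{(j+l,0)\}$ with probability $\mu_m(l)$. All menus are singletons, so $F_K$ is linear.

Define $v_{(j,M)}=0$ and
$$v_{(j,m)}=\frac{\lambda}{s+1}\big(s\,v_{(j,m+1)}+\gamma u_{m+1}\zeta^j\big),\qquad m<M .$$
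Then $v_{(j,0)}=\zeta^j\sum_{m=1}^Ma_mu_m=\zeta^j$, so the expected next value at $(j,m)$ is $u_m\zeta^j$. Thus $v$ solves (11) with $\Gamma=W$, and $s$ is an eigenvalue of $F_{K_0}$.

A realization with $K$ close to $K_0$ has $\|\Gamma_1\|\le\rho$ and still has an eigenvalue with positive real part. Lemma A.3 finishes the proof. ∎

### A.9 Proof of Theorem 5.2

By Lemma 3.3, $G$ increases continuously from $0$ to $\infty$ on $[0,1)$, and the root satisfies the two stated lower bounds. Lemmas 3.2 and 3.3 give stability and convergence below the root. It remains to destabilize (4) when $\gamma G(\rho)>1$.

Choose $\lambda<\rho$ and $M$ with $\gamma\sum_{m<M}\lambda^{m+1}\ell_m>1$. Let $u_0=0$, and let $u_{m+1}$ be the $T$-periodic function with $u_{m+1}(-\tau)=\operatorname{sign}L_m(\tau)$ for $0\le\tau<T$. The function
$$y(t)=\gamma\sum_{m<M}\lambda^{m+1}\int_0^\infty e^{-(1+\sigma)\tau}L_m(\tau)\,u_{m+1}(t-\tau)\,d\tau$$
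is continuous and $T$-periodic. For large $T$ and small $\sigma>0$, we have $y(0)>1$. Hence $y>1$ on $[0,T/J]$ for some integer $J$.

Take $2J$ chains of length $M$ and weight $\lambda$, indexed by $(j,\pm)$ with $0\le j<J$. Use zero rewards and $K_0=W(I-W)^{-1}$. Each node moves to a state of its own, whose menu contains all nodes. Let $u(t)$ be the vector whose entry at node $m$ of chain $(j,\pm)$ is $\pm u_m(t-jT/J)$. Define
$$Y_K(t)=\gamma\int_0^\infty e^{-\sigma\tau}Ke^{-(K+I)\tau}u(t-\tau)\,d\tau .$$
By (5), the head entries of $Y_{K_0}(t)$ are $\pm y(t-jT/J)$. At every time, one entry therefore exceeds $1$ and another is below $-1$, with a uniform margin. As $K\to K_0$, the kernel converges in $L^1$, so $Y_K\to Y_{K_0}$ uniformly. Fix a realization for which $Y_K$ has the same property and $\|\Gamma_1\|\le\rho$.

The path $q(t)=e^{\sigma t}Y_K(t)$ solves $\dot q=-(K+I)q+\gamma Ke^{\sigma t}u(t)$. Every entry of $e^{\sigma t}u(t)$ lies between the smallest and largest entries of $q(t)$. It is thus the expected next value under a measurable policy that mixes these two nodes. Hence $q$ is an exponentially growing solution of (4). ∎

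### A.10 Proof of Theorem 5.3

We use a realization of the network of Section 4, with $K$ sufficiently close to $K_0$. It has $J(M+1)+3=O(\gamma^{-2}\log(2/\gamma))$ features.

**Part (a).** Since $K_0^{-1}=I-W$, we may assume $\|I-K^{-1}\|\le(1+\lambda)/2$. We have
$$K(K+\nu I)^{-1}=\big((1+\nu)I-\nu(I-K^{-1})\big)^{-1}.$$
By the Neumann series, its norm is at most $(1+\nu(1-\lambda)/2)^{-1}$. Now use $1-\lambda\asymp(\gamma_0\gamma)^{4/3}$ and Lemma 3.4(d).

**Part (b).** For a fixed policy, the linear part of the network with matrix $K_0$ is block triangular. The nodes $z_l$ contribute the eigenvalue $\gamma-2$. On the chains, the block is $-I+K_0(\kappa P'-I)$ with $\|P'\|\le1$, and
$$\|K_0(K_0+I)^{-1}\|=\|(2I-W)^{-1}\|\le\frac1{2-\lambda}.$$
Choose $\gamma_0$ so small that $1-\lambda>\kappa^2/2$ for all $\kappa\le\gamma_0$. Then $\sqrt{1+\kappa^2}<2-\lambda$, and Lemma 3.1 applies with $\kappa$ in place of $\gamma$. The policies on the network's states form a compact set, so all these matrices remain Hurwitz for $K$ near $K_0$.

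**Part (c).** A $\beta$-solution for $F_K$ is a $(\beta+2\|K-K_0\|)$-solution for $F_{K_0}$. By Lemma A.2, it suffices to find $q(0)$ and $\beta>0$ such that no $\beta$-solution for $F_{K_0}$ starting at $q(0)$ converges. Below, implied constants may depend on the network, but not on $\beta$ or on time.

*Step 1: the initial point.* Put $A=K_0+I$, whose only eigenvalue is $2$. Variation of constants gives
$$q(t)=e^{-At}q(0)+\int_0^tK_0e^{-A\tau}\big(r+\gamma w(q(t-\tau))\big)d\tau+\int_0^te^{-A(t-u)}dZ(u).\tag{13}$$
By (5), $K_0e^{-A\tau}=e^{-2\tau}\sum_mL_m(\tau)W^m$. An input at node $(i,m)$ therefore reaches $y_i$ through the kernel $\lambda^me^{-2\tau}L_m(\tau)$.

Set $q_{z_l}(0)=l$. On the chains, set
$$q(0)=\int_0^\infty K_0e^{-A\tau}u^0(-\tau)\,d\tau,\qquad u^0_{(i,m)}=\lambda^{-m}\sum_jb_{ijm}\,p_j^0 .$$
There, the first term of (13) equals $\int_t^\infty K_0e^{-A\tau}u^0(t-\tau)\,d\tau$, the response to the initial pulses.

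Given a $\beta$-solution, let $p_j=p_j^0$ for $t<0$ and $p_j=\chi(y_j)$ for $t\ge0$. Define the continuous functions
$$e_i=y_i-\sum_jf_{ij}*p_j\quad\text{on }[0,\infty).$$
We will show that $|e_i|<1$ at all times.

*Step 2: the kernel error.* In any wave $(\tilde p_j)$, the set $\{\tilde p_j\neq0\}$ meets each unit interval in measure at most $\pi\delta$. Hence
$$\int_0^\infty e^{-3\tau}\tilde p_j(t-\tau)^2d\tau\le\frac{\pi\delta}{1-e^{-3}}\le4\delta .$$
By Lemma 4.2 and the Cauchy–Schwarz inequality,
$$\sum_j\big|\big((\hat f_{ij}-f_{ij})*\tilde p_j\big)(t)\big|\le J\sqrt{\delta/4}\,\sqrt{4\delta}=\tfrac14 .\tag{14}$$
Since $y_i(0)=\sum_j(\hat f_{ij}*p_j^0)(0)$, this gives $|e_i(0)|\le1/4$.

*Step 3: bounds up to the first exit.* Suppose that $T$ is the first time with $\max_i|e_i(T)|=1$. Apply Lemma 4.1 with the errors replaced by zero after $T$. Equation (8) is solved forward in time, so $(p_j)$ agrees with a wave up to $T$. On $[0,T]$, at most one $y_j$ therefore exceeds one, and $|y_j|\le4\pi+1<14$. The function $v$ in (9) then satisfies $0\le v\le8$.

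Let $n=R_{\max}+\max_{[0,T]}\|q\|$. Applying (10) to the scalar equation of $z_l$ gives $|q_{z_l}-l|=O(\beta n)$. The menus contain only heads and the nodes $z_l$, so $\|w(q)\|\le14+O(\beta n)$. Now (13) and (10) give $n\le O(1)+O(\beta n)$. Hence $n=O(1)$ for small $\beta$. Since $w$ is $1$-Lipschitz, (9) holds on $[0,T]$ up to an error $O(\beta)$.

*Step 4: the exit cannot occur.* Substituting (9) into (13) gives
$$y_i(T)=\sum_j(\hat f_{ij}*p_j)(T)+\kappa\int_0^T\psi(\tau)\,v(T-\tau)\,d\tau+O(\beta),$$
where $\psi(\tau)=e^{-2\tau}\sum_{m\le M}\lambda^mL_m(\tau)$. By (L2), the corresponding infinite series is positive and has integral $1/(2-\lambda)\le1$. Its tail has $L^1$ norm at most $\sum_{m>M}\lambda^m\ell_m\le1$, by the choice of $M$. Hence $\int_0^\infty|\psi|\le2$, and the middle term has absolute value at most $16\kappa\le1/4$.

Together with (14), this yields $|e_i(T)|\le\frac12+O(\beta)<1$ for small $\beta$, which is a contradiction. By Lemma 4.1, $(p_j)$ is thus a wave for all time. Both $y_0\ge2$ and $y_0\le1$ occur at arbitrarily late times, so the path does not converge. ∎

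### A.11 Proof of Theorem 5.5

The states are the $N$ vertices of two complete $n$-ary trees with levels $0,\dots,M$, where $n\ge2$. Index the trees by $\sigma=\pm1$. There is one action, the rewards vanish, and $d$ is uniform. A vertex at level $m$ of tree $\sigma$ moves to the root of tree $(-1)^{m-1}\sigma$.

Put $a=n^{-1/2}$ and $x(s)=(1-a)\mathbf e_s+a\,\mathbf e_{\mathrm{parent}(s)}$, where the $\mathbf e_s$ are coordinate vectors and the second term is omitted at a root. Then $X$ is non-negative and invertible, with
$$\|X\|=1,\qquad b:=\|X^\top D\|=(1-a+na)/N .$$

The vectors that depend only on level and tree form a subspace invariant under $X$, $X^\top$ and $P$. Identify it with two chains of length $M$ and weight one. On this subspace, $X$ acts as $(1-a)I+aW^\top$, and $X^\top$ acts as $(1-a)I+naW$. As $n\to\infty$, the restriction of $b^{-1}XX^\top D(\gamma P-I)$ therefore tends to $W(\gamma P-I)$.

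Let $\mu>0$ solve $\gamma\sum_{m=1}^M\mu^{-m}=1$. Define $v_{(\sigma,M)}=0$ and
$$\mu\,v_{(\sigma,m)}=\gamma(-1)^m\sigma-v_{(\sigma,m+1)},\qquad m<M .$$
Then $v_{(\sigma,0)}=\sigma$, and hence $W(\gamma P-I)v=\mu v$. Moreover, $\mu\to1+\gamma$ as $M\to\infty$.

Choose $M$ with $\mu>(1-\varepsilon)(1+\gamma)$, and then choose $n$ large. For $\eta=(1-\varepsilon)(1+\gamma)b$, the matrix $XX^\top D(\gamma P-I)-\eta I$ has an eigenvalue with positive real part. This is the matrix of (3) in the coordinates $X\theta$, so Lemma A.3 applies. ∎
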